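# How Large Must the Likelihood Region Be? A Sharp Threshold for the Finite-Horizon Robust Bellman Recursion under Dirichlet Posteriors

Claude

*Autonomous unpublished manuscript*

**Keywords:** dynamic programming, robustness, likelihood regions, Dirichlet posteriors, percentile criterion.

## Abstract

The robust Bellman recursion of El Ghaoui and Nilim admits every transition row whose log-likelihood is within $\delta$ of the maximum. We ask how large $\delta$ must be for the robust value to bound the true expected cost. We assume a horizon $T\ge2$ and independent Dirichlet posteriors on the rows, with all parameters at least $\alpha\ge1$. A row may be reused at any number of stages and states.

Over all such problems, with time-dependent costs and any number of states, the threshold is
$$D=T-1-\alpha\log\Big(1+\frac{T-1}{\alpha}\Big).$$
Below $D$, the bound can fail with posterior probability arbitrarily close to one. For $\delta\ge(1+\epsilon)D$ with $\epsilon>0$ fixed, we determine the largest failure probability up to a factor polynomial in $1+\delta$. For any fixed confidence, the smallest level that works in all these problems is asymptotic to $D$ as $D\to\infty$.

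## 1 Introduction

El Ghaoui and Nilim (2002) protect a finite-horizon Markov decision process (MDP) against estimation errors by letting an opponent choose each transition row from a projection of a likelihood region; see also (Iyengar, 2005). The size of the region is set by the gap $\delta=\beta_{\max}-\beta$ between the maximal log-likelihood and a lower bound on it. In their Appendix D, the matrix is treated as random, and $2\delta$ is taken to be a $\chi^2$ quantile with one degree of freedom per free entry.

That choice is designed to make the region contain the matrix. A planner needs less, namely that the true cost of the chosen strategy does not exceed the computed value. Which level does this require? The difficulty is that the same estimation error is met repeatedly. In their aircraft example, one weather matrix drives every stage at every position. Its error determines both which states are visited and whether the recursion is too optimistic at those states.

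Posterior guarantees on the cost are studied under the name of percentile criterion (Delage and Mannor, 2010). Behzadian et al. (2021) use a credible region for each row. Lobo et al. (2023) improve on this by controlling each row only in the direction of the value function, and dividing the failure probability among the states. Sharp tail bounds for a single Dirichlet row are given in (Tiapkin et al., 2022; Belomestny et al., 2023). With $n$ states, these arguments bound the failure probability in our setting by $nTe^{-\delta}$. To our knowledge, this union bound and coverage of the whole region are the best guarantees available. Both deteriorate with the size of the problem, and $n$ can be exponential in the horizon when costs depend on the path.

We prove a bound that involves neither the number of states nor the number of unknown probabilities, and we show that its exponent is exact. The threshold $D$ has a simple meaning: it is the largest loss of log-likelihood that the posterior mean can suffer from $T-1$ further observations. It is about $(T-1)^2/(2\alpha)$ when $T\ll\alpha$, and about $T$ when $T\gg\alpha$.

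The proof splits each Dirichlet row in two, and uses one part to weigh the histories and the other to test them. This idea comes from data thinning in selective inference (Neufeld et al., 2024). Comparing with a thinned model to avoid counting configurations goes back to Clarkson and Shor (1989). Our extremal example is a relative of the random energy model (Derrida, 1981).

Section 2 states the problem and the result. Section 3 expands the error of the recursion and explains the threshold. Section 4 proves the upper bound, and section 5 turns it into a calibration rule. Section 6 gives the example behind the lower bounds. Technical estimates are in the appendices.

### Notation

For a non-negative vector $z$, $|z|$ is the sum of its entries. For a vector $\kappa$ of non-negative integers, $p^\kappa=\prod_jp_j^{\kappa_j}$. The componentwise product is $\circ$, and $t_+=\max(t,0)$. Gamma laws have unit scale, and $\Psi$ is the digamma function. We write
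$$\Lambda_b(y)=y-b-b\log(y/b)$$
for the Chernoff exponent of the law $\mathrm{Gamma}(b)$.

## 2 Problem Setup

### 2.1 The recursion and its failure probability

Consider a finite MDP with horizon $T\ge2$, stage costs $c_t(i,a)$, terminal cost $c_T$ and a given initial distribution. Its transitions are driven by finitely many unknown probability vectors $p_r$, called *rows*. At time $t$, state $i$ and action $a$ designate a row $r$. An outcome $j$ is drawn from $p_r$, and the next state is a known function $i'_t(i,a,j)$.

One row per state-action pair gives the usual MDP. One row per weather state gives the aircraft model. Rows with a single outcome represent deterministic moves and are ignored below.

We assume that, given the data, the rows are independent, with
$$p_r\sim\mathrm{Dir}(N_r),\qquad N_{rj}\ge\alpha\ge1 .$$
The $N_{rj}$ are transition counts, plus prior pseudo-counts if there are any. With $f_r=N_r/|N_r|$, the projection on row $r$ of the likelihood region of level $\delta>0$ is
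$$\mathcal U_r=\Big\{q>0:\ |q|=1,\ \ \sum_jN_{rj}\log\frac{f_{rj}}{q_j}\le\delta\Big\}.$$
This is the likelihood model of El Ghaoui and Nilim, written with counts in place of frequencies. With pseudo-counts it has the form of their MAP model, centered at the posterior mean.

Fix a Markov strategy $a_t(i)$. It may depend on the data, so it may be the robust optimal strategy. Its robust value is computed from $W_T=c_T$ and
$$W_t(i)=c_t(i,a)+\max_{q\in\mathcal U_r}\sum_jq_jW_{t+1}\big(i'_t(i,a,j)\big),\qquad a=a_t(i).\tag{1}$$
Let $W$ be the mean of $W_0$ under the initial distribution. Let $V(p)$ be the expected cost of the strategy when the true rows are $p$. We say that the recursion *fails* if $V(p)>W$.

For given $T$ and $\alpha$, let $R_n(\delta)$ be the supremum of $\mathbf{Prob}\{V(p)>W\}$ over all such problems with at most $n$ states and all strategies. Let $R(\delta)=\sup_nR_n(\delta)$. Since a state can record the history, $R$ also covers path-dependent costs and strategies.

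### 2.2 Main result

Set $k=T-1$, so that $D=\Lambda_\alpha(\alpha+k)$. Let $g>\alpha$ solve $\Lambda_\alpha(g)=\delta$. Then $\delta>D$ exactly when $g>\alpha+k$, and in that case we define
$$I(\delta)=\Lambda_{\alpha+k}(g),\qquad s=1-\frac{k}{g-\alpha}\in(0,1).$$
For $\delta\le D$ we set $I(\delta)=0$.

**Theorem 1.** *Let $T\ge2$ and $\alpha\ge1$.*

*(a) If $\delta>D$, then*
$$R(\delta)\le \frac{2g}{\alpha s^3}\Big(\frac es\Big)^{2/(s\alpha)}e^{-I(\delta)}.\tag{2}$$

*(b) If $\delta<D$, then $R(\delta)=1$.*

*(c) There is an absolute constant $c>0$ such that, for all $\delta>0$ and $n\ge2$,*
$$R_n(\delta)\ge\frac{c}{(1+\delta)^2}\min\big\{ne^{-\delta},\,e^{-I(\delta)}\big\}.$$

Appendix A shows that $g\le2(\alpha+\delta)$ and that, for $\delta>D$,
$$s\ge1-\sqrt{D/\delta},\qquad (\sqrt\delta-\sqrt D)^2\le I(\delta)\le\delta-D.\tag{3}$$
For $\delta\ge(1+\epsilon)D$, the theorem therefore gives
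$$c\,(1+\delta)^{-2}e^{-I(\delta)}\ \le\ R(\delta)\ \le\ C_\epsilon(1+\delta)\,e^{-I(\delta)},\tag{4}$$
where $C_\epsilon$ depends only on $\epsilon$. In the same range, part (c) shows that the smaller of (2) and the union bound is sharp for every $n\ge2$, up to factors polynomial in $T$ and $1+\delta$.

**Corollary 2.** *For $\eta\in(0,1)$, let $\delta^*=\inf\{\delta:R(\delta)\le\eta\}$. Uniformly over $T\ge2$ and $\alpha\ge1$:*

*(a) $\delta^*\ge D$, and $\delta^*/D\to1$ as $D\to\infty$ with $\eta$ fixed;*

*(b) $1+\delta^*$ is within absolute constant factors of $1+D+\log(1/\eta)$.*

The corollary is derived in Appendix A.

## 3 The Error of the Recursion

### 3.1 The inner problem

Drop the row index. Let $q$ maximize $q^Tv$ over $\mathcal U$, with optimal value $\phi$, where $v$ is not constant. The set $\mathcal U$ is compact, lies in the interior of the simplex, and satisfies Slater's condition. Hence $v_j+\lambda N_j/q_j=\mu$ for some multipliers $\lambda\ge0$ and $\mu$. Since $v$ is not constant, $\lambda>0$ and the likelihood constraint is active.

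Averaging with weights $q_j$ gives $\mu=\phi+\lambda|N|$. With $x_j=f_j/q_j$, every probability vector $p$ therefore satisfies
$$\phi-p^Tv=\lambda|N|\,(p^Tx-1),\qquad\text{where}\quad\sum_jN_j\log x_j=\delta.\tag{5}$$
In particular, $p^Tx\ge1$ for $p\in\mathcal U$. If $v$ is constant, then $\phi-p^Tv=0$.

Telescoping (1) along a trajectory shows that $W-V(p)$ is the expected sum of the quantities $\phi-p^Tv$ over the $T$ stages. Expand this expectation over histories $u$, each consisting of an initial state and at most $k$ outcomes. After deleting zero terms,
$$W-V(p)=\sum_u\omega_u\,p^{\kappa_u}\,\zeta_u,\qquad\zeta_u=p_{r(u)}^Tx_u-1.\tag{6}$$
Here $\omega_u>0$ is a constant, and $\kappa_u$ counts the outcomes in $u$ across all rows, so $|\kappa_u|\le k$. The row $r(u)$ is the one used next, and $x_u$ satisfies (5) for that row. If the sum is empty, the recursion never fails.

We will use the classical identity
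$$\mathbf E\,(p^Tx)^{-|b|}=\prod_jx_j^{-b_j}\qquad\text{for }p\sim\mathrm{Dir}(b),\ x>0.\tag{7}$$
It follows by integrating $\prod_jt_j^{b_j-1}e^{-x_jt_j}$ over the positive orthant in the coordinates $|t|$ and $t/|t|$.

By Markov's inequality, (7) gives $\mathbf{Prob}\{\zeta_u<0\}\le e^{-\delta}$. Since $\zeta_u$ depends on $u$ only through the current time and state, we recover the union bound $R_n(\delta)\le nTe^{-\delta}$.

### 3.2 Where the threshold comes from

**Proposition 3.** *The inequality $\mathbf E\,V(p)\le W$ holds in every problem of section 2.1 if and only if $\delta\ge D$.*

*Proof.* Let $\kappa$ be the part of $\kappa_u$ in row $r(u)$, and let $N$ be the parameter of that row. By conjugacy,
$$\mathbf E[p^{\kappa_u}\zeta_u]=\mathbf E[p^{\kappa_u}]\,(\hat f^Tx_u-1),\qquad\hat f=\frac{N+\kappa}{|N|+|\kappa|}.$$
The updated mean $\hat f$ satisfies
$$\sum_jN_j\log\frac{f_j}{\hat f_j}\le\sum_j\Big[\kappa_j-N_j\log\Big(1+\frac{\kappa_j}{N_j}\Big)\Big]\le D.$$
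The last step holds because each summand decreases in $N_j$, and is increasing and convex in $\kappa_j$ with value zero at zero. If $\delta\ge D$, then $\hat f\in\mathcal U$, so each term of (6) has non-negative mean. The converse is shown in section 6. ∎

A bound on the mean does not control the probability that the sum (6) is negative. That is the task of the next section.

## 4 The Upper Bound

Throughout this section $\delta>D$, and
$$\sigma=1-s,\qquad\varepsilon=s\alpha/2,\qquad\nu=2+1/\varepsilon.$$

### 4.1 The thinned model

For every coordinate $j$ of every row, take an independent variable $B_j\sim\mathrm{Beta}(\sigma N_j,sN_j)$. Set $y=p\circ B$ and $z=p-y$. Within each row, the concatenated vector $(y,z)$ has law $\mathrm{Dir}(\sigma N,sN)$. Define
$$y^{[\kappa]}=y^\kappa/\mathbf E[B^\kappa],\qquad\text{so that}\qquad\mathbf E[y^{[\kappa]}\mid p]=p^\kappa .$$
For a formal polynomial $Q(p)=\sum_\kappa Q_\kappa p^\kappa$, put $\tilde Q(y)=\sum_\kappa Q_\kappa y^{[\kappa]}$.

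The cost of thinning a coordinate that occurs $l$ times in a history will be at most
$$h(l,N)=\int_{\sigma N}^{N}\Big[\frac lt-\log\Big(1+\frac l{t+1}\Big)\Big]dt.$$
Its properties are proved in Appendix B.

**Lemma 4.** *Let $l\ge0$ be an integer, $N>0$ and $B\sim\mathrm{Beta}(\sigma N,sN)$. Then:*

*(a) $(\sigma N+l)\log\big(1+\frac l{\sigma N}\big)-(N+l)\log\big(1+\frac lN\big)\le h(l,N)$.*

*(b) $\mathbf E B^l\le e^{h(l,N)}(\mathbf EB^{l/2})^2$.*

*(c) If $N_j\ge\alpha$ and $|\kappa|\le k$, then $\sum_jh(\kappa_j,N_j)\le s\delta-I(\delta)+\log\frac g{\alpha+k}$.*

### 4.2 An inequality for one row

The following estimate holds for an arbitrary denominator $Q$. This is what removes the size of the problem from the bound.

**Lemma 5.** *Let $p\sim\mathrm{Dir}(N)$ be a single row with $N_j\ge\alpha$, and let $|\kappa|\le k$. Let $x>0$ satisfy $\sum_jN_j\log x_j=\delta$, and put $\zeta=p^Tx-1$ and $\tau=s|N|/\nu$. For every non-zero polynomial $Q$ with non-negative coefficients,*
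$$\mathbf E\,\frac{p^\kappa(1-\tau\zeta)_+^\nu}{Q(p)}\le C_0\,e^{-s\delta+\sum_jh(\kappa_j,N_j)}\ \mathbf E\,\frac{y^{[\kappa]}}{\tilde Q(y)},$$
*where $C_0=2s^{-3}(e/s)^{2/(s\alpha)}(1+k/\alpha)$.*

*Proof.* Put $a_j=\sigma N_j+\kappa_j$ and $b_j=sN_j$. Let $\mathbf E'$ denote expectation when $(y,z)\sim\mathrm{Dir}(a,b)$ and $p=y+z$. Under this law $p\sim\mathrm{Dir}(N+\kappa)$. Moreover $y=p\circ B$, where the $B_j\sim\mathrm{Beta}(a_j,b_j)$ are independent of each other and of $p$.

After division by $\mathbf E p^\kappa$, the two expectations in the lemma become
$$\mathbf E'\big[(1-\tau\zeta)_+^\nu/Q(p)\big]\qquad\text{and}\qquad\mathbf E'\big[1/\tilde Q(y)\big].$$
We compare them in three steps.

*Step 1: shrinking $y$.* Let $\gamma_j=\sigma(N_j+\kappa_j)/a_j\le1$. For $i\ge0$, the quantity
$$\frac{(\sigma N_j+i)(N_j+\kappa_j+i)}{(N_j+i)(a_j+i)}=1-\frac{sN_j\kappa_j}{(N_j+i)(a_j+i)}$$
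is non-decreasing in $i$ and equals $\gamma_j$ at $i=0$. Hence, for every integer $l\ge0$,
$$\mathbf E'(\gamma_jB_j)^l=\prod_{i=0}^{l-1}\frac{\gamma_j(a_j+i)}{N_j+\kappa_j+i}\le\prod_{i=0}^{l-1}\frac{\sigma N_j+i}{N_j+i}=\mathbf EB_j^l.$$
Since $Q$ has non-negative coefficients,
$$\mathbf E'[\tilde Q(\gamma\circ y)\mid p]\le Q(p).\tag{8}$$

*Step 2: a change of variables.* Define
$$x'_j=(1+\kappa_j/N_j)\,x_j,\qquad K=1-\gamma^Ty,\qquad L=z^Tx'.$$
Then $0<K\le1$, and
$$\mathbf E'[K\mid p]=s,\qquad\mathbf E'[L\mid p]=s(1+\zeta).\tag{9}$$

Under $\mathbf E'$, the density of $y$ on $\{y>0,\ |y|<1\}$ is proportional to $(1-|y|)^{|b|-1}\prod_jy_j^{a_j-1}$. The map $y\mapsto\gamma\circ y$ sends this set into itself. Restricting the integral to the image, and using $1-|y|=|z|$, we get
$$\mathbf E'\frac1{\tilde Q(y)}\ge\prod_j\gamma_j^{a_j}\ \mathbf E'\frac{(K/|z|)^{|b|-1}}{\tilde Q(\gamma\circ y)}.$$
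The vector $z/|z|$ has law $\mathrm{Dir}(b)$ and is independent of $y$. By (7), $\mathbf E'[(|z|/L)^{|b|}\mid y]=\prod_j(x_j')^{-b_j}$. Inserting this factor gives
$$\mathbf E'\frac1{\tilde Q(y)}\ge\prod_j\gamma_j^{a_j}(x_j')^{b_j}\ \mathbf E'\frac{(K/L)^{|b|}\,|z|}{K\,\tilde Q(\gamma\circ y)}.$$

Since $\gamma_j=(1+\kappa_j/N_j)/(1+\kappa_j/(\sigma N_j))$, Lemma 4(a) shows that the product is at least $e^{s\delta-\sum_jh(\kappa_j,N_j)}$.

Next, $|b|=\tau\nu$, and convexity gives $(L/K)^{-\tau}\ge1-\tau(L/K-1)$. Put $\ell=K-\tau(L-K)$. As $K\le1$, we have $(K/L)^{|b|}/K\ge\ell_+^\nu$. Therefore
$$\mathbf E'\frac1{\tilde Q(y)}\ge e^{s\delta-\sum_jh(\kappa_j,N_j)}\ \mathbf E'\frac{\ell_+^\nu\,|z|}{\tilde Q(\gamma\circ y)}.\tag{10}$$

*Step 3: conditioning on $p$.* By (9), $\mathbf E'[\ell_+\mid p]\ge s(1-\tau\zeta)_+$. Hölder's inequality with exponents $\nu,\nu,\varepsilon\nu$ gives
$$s^\nu(1-\tau\zeta)_+^\nu\le\mathbf E'\Big[\frac{\ell_+^\nu|z|}{\tilde Q(\gamma\circ y)}\,\Big|\,p\Big]\ \mathbf E'\big[\tilde Q(\gamma\circ y)\mid p\big]\ \mathbf E'\big[|z|^{-\varepsilon}\mid p\big]^{1/\varepsilon}.\tag{11}$$

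We have $|z|=\sum_jp_j(1-B_j)$. By convexity, the last factor of (11) is at most the largest of the numbers
$$\big(\mathbf E'(1-B_j)^{-\varepsilon}\big)^{1/\varepsilon}=\Big(\frac{\Gamma(b_j-\varepsilon)\,\Gamma(a_j+b_j)}{\Gamma(b_j)\,\Gamma(a_j+b_j-\varepsilon)}\Big)^{1/\varepsilon}\le e^{\Psi(a_j+b_j)-\Psi(b_j/2)}.$$
Here we used $\varepsilon\le b_j/2$ and the monotonicity of $\Psi$. Since $\log t-1/t\le\Psi(t)\le\log t$, these numbers are at most $(2/s)(1+k/\alpha)e^{2/(s\alpha)}$.

Now bound the middle factor of (11) by (8), divide by $s^\nu Q(p)$, and take expectations. The lemma follows from (10). ∎

### 4.3 Proof of Theorem 1(a)

Starting from (6), set
$$\tau_u=\frac{s|N_{r(u)}|}{\nu},\qquad d_u=\frac{\omega_u}{\tau_u},\qquad Q(p)=\sum_ud_up^{\kappa_u}.$$
The weights $d_up^{\kappa_u}/Q(p)$ sum to one. When the recursion fails, the weighted mean of $1-\tau_u\zeta_u$ exceeds one. By Jensen's inequality, so does the weighted mean of $(1-\tau_u\zeta_u)_+^\nu$. Thus
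$$\mathbf{Prob}\{V(p)>W\}\le\sum_ud_u\,\mathbf E\,\frac{p^{\kappa_u}(1-\tau_u\zeta_u)_+^\nu}{Q(p)}.\tag{12}$$

Fix $u$ and write $r=r(u)$. Split $\kappa_u$ into its part $\kappa$ in row $r$ and its part $\kappa'$ in the other rows. Let $\mathcal G$ be the $\sigma$-field generated by $y_r$ and by the rows $p_{r'}$ with $r'\ne r$.

Apply Lemma 5 to row $r$, with the other rows held fixed. The expectation in (12) is then at most
$$C_0\,e^{-s\delta+\sum_jh(\kappa_j,N_{rj})}\ \mathbf E\,\frac{y^{[\kappa]}\,p^{\kappa'}}{\mathbf E[\tilde Q(y)\mid\mathcal G]}.$$
For the other rows, Lemma 4(b) and the Cauchy–Schwarz inequality give
$$e^{-\sum_j h(\kappa'_j,N_j)}p^{\kappa'}\le\mathbf E\Big[\sqrt{y^{[\kappa']}}\,\Big|\,\mathcal G\Big]^2\le\mathbf E\Big[\frac{y^{[\kappa']}}{\tilde Q(y)}\,\Big|\,\mathcal G\Big]\ \mathbf E[\tilde Q(y)\mid\mathcal G],$$
where $j$ now runs over the coordinates of those rows.

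Combining the two estimates, and applying Lemma 4(c) to all of $\kappa_u$, we obtain
$$\mathbf E\,\frac{p^{\kappa_u}(1-\tau_u\zeta_u)_+^\nu}{Q(p)}\le\frac{C_0\,g}{\alpha+k}\,e^{-I(\delta)}\ \mathbf E\,\frac{y^{[\kappa_u]}}{\tilde Q(y)}.$$
Multiply by $d_u$ and sum over $u$. Since $\sum_ud_uy^{[\kappa_u]}=\tilde Q(y)$, the weighted expectations on the right add up to one. This proves (2). ∎

## 5 Calibration Summary

To obtain posterior confidence $1-\eta$, proceed as follows.

1. Let $\alpha$ be the smallest Dirichlet parameter, and compute $D$.
2. Find $\delta>D$ for which the right side of (2) is at most $\eta$. If $\log(nT/\eta)$ is smaller, use it instead.
3. Run the robust recursion at level $\delta$, minimizing over actions as usual.

The resulting strategy has true expected cost at most $W$ with posterior probability at least $1-\eta$.

For instance, let $T=4$, $\alpha=20$ and $\eta=0.05$. At $\delta=7$ we find $g\approx41.69$, $s\approx0.862$ and $I(\delta)\approx5.01$, so the bound (2) is about $0.0496$. This level serves for any number of states. The union bound asks for more as soon as $n\ge14$. The $\chi^2$ rule asks for $\delta\approx37$ already for one $8\times8$ weather matrix.

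## 6 Example: A Repeated Rare Transition

### 6.1 The problem

There is one action, and the states are $0,1,\dots,m$. The initial state is uniform on $\{1,\dots,m\}$, and state $0$ is absorbing. From $i\ge1$ the process stays at $i$ with probability $p_i$, and otherwise moves to $0$. The $p_i$ are independent with law $\mathrm{Beta}(\alpha,M)$, where $M\ge\alpha$. No row is shared between states.

Let $\bar q$ be the largest probability of staying that the likelihood region allows. Fix an integer $l$ with $0\le l\le k$. We charge $\bar q$ for being in state $0$ at time $l$, and $1$ for being outside state $0$ at time $l+1$. All other costs are zero.

Then $W_l\equiv\bar q$, so $W=\bar q$ and
$$V(p)-W=\frac1m\sum_{i=1}^mp_i^l\,(p_i-\bar q).\tag{13}$$

Let $M\to\infty$. The log-likelihood loss at the point $t/M$ tends to $\Lambda_\alpha(t)$, so $M\bar q\to g$. The variables $Mp_i$ converge in law to independent $X_i\sim\mathrm{Gamma}(\alpha)$. Hence
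$$R_n(\delta)\ge\mathbf{Prob}\Big\{\sum_{i=1}^mX_i^l(X_i-g)>0\Big\}\qquad\text{for }1\le m\le n-1.\tag{14}$$

### 6.2 Failure below the threshold

Take $l=k$ and $\delta<D$, so that $g<\alpha+k$. The summands in (14) have mean $\mathbf E[X^k]\,(\alpha+k-g)>0$. By the law of large numbers, the probability tends to one as $m\to\infty$. This proves Theorem 1(b).

The mean of (13) has the sign of $(\alpha+k)/(\alpha+k+M)-\bar q$, which is positive for large $M$. This completes the proof of Proposition 3.

Above the threshold the summands have negative mean, but a single large $X_i$ can outweigh all the others. Appendix C estimates the probability of this event and proves Theorem 1(c).

## 7 Concluding remarks

Under independent Dirichlet posteriors with parameters at least $\alpha\ge1$, a level of order $1+\log(1/\eta)+T^2/(T+\alpha)$ makes the robust value a valid bound in problems of any size. No smaller order does. In particular, a level of order $1+\log(1/\eta)$ is enough once every possible transition has been observed about $T^2$ times.

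The guarantees are posterior statements for a given initial distribution. We make no claim of frequentist coverage. The lower bounds are worst-case statements that use time-dependent costs. By the union bound, a failure that is likely near $\delta=D$ needs at least about $e^D/T$ states, so smaller problems can use a lower level.

## A Properties of the Function $I$ and Proof of Corollary 2

For $y\ge b$,
$$\Lambda_b(y)=(y-b)^2\int_0^1\frac{t\,dt}{b+t(y-b)}.$$
Thus $\Lambda_b(y)/(y-b)^2$ decreases in $y$, and lies between $1/(2y)$ and $1/(2b)$. In particular,
$$g-\alpha\le\sqrt{2g\delta}\le g/2+\delta,\tag{15}$$
which gives $g\le2(\alpha+\delta)$.

For $\delta>D$, the same monotonicity gives $\delta/(g-\alpha)^2\le D/k^2$, that is, $s\ge1-\sqrt{D/\delta}$. Also
$$I'(\delta)=\frac{1-(\alpha+k)/g}{1-\alpha/g}=s.$$
Integrating $1-\sqrt{D/\delta}\le I'(\delta)\le1$ from $D$ proves (3).

Theorem 1(b) gives $\delta^*\ge D$. At $\delta=(1+\epsilon)D$, (3) and (4) give
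$$R(\delta)\le C_\epsilon(1+\delta)\,e^{-(\sqrt{1+\epsilon}-1)^2D},$$
which tends to zero as $D\to\infty$. This proves Corollary 2(a).

For $\delta\ge4D$, (3) and (4) give $R(\delta)\le C(1+\delta)e^{-\delta/4}$ with an absolute constant $C$. For every $\delta$, Theorem 1(c) gives $R(\delta)\ge ce^{-3\delta}$. Together with $\delta^*\ge D$, these prove Corollary 2(b).

## B Properties of the Function $h$ of Section 4.1

*Part (a).* The derivative of $-(t+l)\log(1+l/t)$ in $t$ is $l/t-\log(1+l/t)$. The left side of (a) therefore equals
$$h_0(l,N):=\int_{\sigma N}^N\Big[\frac lt-\log\Big(1+\frac lt\Big)\Big]dt,$$
which is at most $h(l,N)$.

*Part (b).* We may assume $l\ge1$. From the moments of the Beta law,
$$\log\frac{\mathbf EB^l}{(\mathbf EB^{l/2})^2}=\int_{\sigma N}^N\big[2\Psi(t+l/2)-\Psi(t)-\Psi(t+l)\big]dt.$$
Let $w$ run over $t,t+1,t+2,\dots$. By the series for $\Psi$, the integrand equals
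$$\sum_w\frac{l^2}{w(2w+l)(w+l)}\le\sum_w\frac{l(l+1)}{w(w+1)(w+1+l)}=\frac lt-\sum_{i=1}^l\frac1{t+i}.$$
The inequality uses $2w+l\ge w+1$ and $l/(w+l)\le(l+1)/(w+1+l)$. The equality follows by writing each term as $\frac l{w(w+1)}-\frac l{(w+1)(w+1+l)}$ and telescoping. Finally, $\sum_{i=1}^l1/(t+i)\ge\log(1+l/(t+1))$.

*Part (c).* Write
$$h(l,N)=\int_\sigma^1H_{\theta N}(l)\,\frac{d\theta}\theta,\qquad H_t(l)=l-t\log\Big(1+\frac l{t+1}\Big).$$
The function $H_t(l)$ decreases in $t$, because $t/(t+1)$ and $(t+1)\log(1+l/(t+1))$ both increase. In $l$ it is increasing, convex and zero at zero, hence superadditive. Therefore $\sum_jh(\kappa_j,N_j)\le h(k,\alpha)$.

Since $1+k/(\sigma\alpha)=g/\alpha$,
$$h(k,\alpha)-h_0(k,\alpha)=\int_{\sigma\alpha}^\alpha\log\Big(1+\frac k{t(t+1+k)}\Big)dt\le\int_{\sigma\alpha}^\alpha\frac{k\,dt}{t(t+k)}=\log\frac g{\alpha+k}.$$
Using $\sigma\delta=k-\sigma\alpha\log(g/\alpha)$, we also find
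$$h_0(k,\alpha)=(\sigma\alpha+k)\log\frac g\alpha-(\alpha+k)\log\frac{\alpha+k}\alpha=s\delta-I(\delta).$$
This proves (c).

## C Proof of Theorem 1(c)

Below, $c_1,c_2,c_3$ are positive absolute constants. In (14), take $l=\min\{k,\lfloor g-\alpha\rfloor\}$ and put $\alpha'=\alpha+l\le g$. Then
$$\Lambda_{\alpha'}(g)\le I(\delta)+1/2.$$
Indeed, if $l=k$ then $\Lambda_{\alpha'}(g)=I(\delta)$. Otherwise $\Lambda_{\alpha'}(g)\le(g-\alpha')^2/(2\alpha')\le1/2$.

Define the width $w=g/(g-\alpha+\sqrt{\alpha'})$ and the interval $J=[g+w,\,g+2w]$. The denominator of $w$ is at least $g-\alpha'+\sqrt{\alpha'}\ge\sqrt g$. Together with (15), this gives
$$lw\le(g-\alpha)w\le g,\qquad\frac{\sqrt g}{1+\sqrt{2\delta}}\le w\le\sqrt g.$$

Let $b\in\{\alpha,\alpha'\}$ and $t\in J$. Then $t\le3g$, and
$$\Lambda_b(t)-\Lambda_b(g)\le2w(g-\alpha+2w)/g\le6.$$
Stirling's bound $\Gamma(b)\le3b^{b-1/2}e^{-b}$, valid for $b\ge1$, shows that the $\mathrm{Gamma}(b)$ density at $t$ is at least $\sqrt b\,e^{-\Lambda_b(t)}/(3t)$. Since $g/\alpha\le2(1+\delta)$,
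$$\mathbf{Prob}\{\mathrm{Gamma}(b)\in J\}\ge\frac{w\sqrt\alpha}{9e^6g}\,e^{-\Lambda_b(g)}\ge\frac{c_1}{1+\delta}\,e^{-\Lambda_b(g)}.\tag{16}$$

Let $X\sim\mathrm{Gamma}(\alpha)$, $X'\sim\mathrm{Gamma}(\alpha')$ and $\rho=\mathbf{Prob}\{X\in J\}$. By (16), $\rho\ge c_1e^{-\delta}/(1+\delta)$.

A summand of (14) with $X_i\in J$ is at least $A=w(g+w)^l$. Let $\mu=\mathbf E[X^l(g-X)_+]$ be the mean negative part of a summand. The law of $X'$ is that of $X$ reweighted by $X^l/\mathbf EX^l$, so
$$\rho\ge\mathbf E[X^l]\,(g+2w)^{-l}\,\mathbf{Prob}\{X'\in J\},\qquad\mu\le\mathbf E[X^l]\,(g-\alpha'+\sqrt{\alpha'})\le\mathbf E[X^l]\,\frac gw.$$
Since $((g+2w)/(g+w))^l\le e^{lw/g}\le e$, it follows that
$$\frac{\rho A}\mu\ge\frac{w^2}{eg}\,\mathbf{Prob}\{X'\in J\}\ge\frac{c_2}{(1+\delta)^2}\,e^{-I(\delta)}.$$

Choose $m=\min\{n-1,\ \lceil1/(4\rho)\rceil,\ \lceil A/(4\mu)\rceil\}$. For each $i\le m$, consider the event that $X_i$ is the only variable in $J$ and that the negative parts of the other summands total less than $A$. These events are disjoint, and each makes the sum in (14) positive. By independence, the union bound and Markov's inequality, each has probability at least $\rho(1-\frac14-\frac14)$. Hence
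$$R_n(\delta)\ge\frac{m\rho}2\ge\frac12\min\Big\{(n-1)\rho,\ \frac14,\ \frac{\rho A}{4\mu}\Big\}\ge\frac{c_3}{(1+\delta)^2}\min\{ne^{-\delta},e^{-I(\delta)}\}.\qquad∎$$
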